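# All Possible Magnitude and Angle Dynamics in Training Single ReLU Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Sim and Ye bounded the magnitude $v(t)=\|w(t)\|$ and the angle $\varphi(t)=\pi-\theta(t)$ of gradient flow for multi-layer single ReLU neurons with spherically symmetric data. We determine how much of such a description survives for arbitrary data. For an $(m+1)$-layer neuron, the quantity $v^{m+2}/(m+2)+v\cos\varphi$ never increases, and we prove that this is the only constraint. In every dimension $d\ge4$ and at every depth, any continuous curve in a compact subset of $(0,\infty)\times(0,\pi)$ that obeys the constraint is followed by gradient flow for some data distribution. This holds for all time, within any tolerance, and from an open set of initializations. In particular, magnitude and angle can oscillate forever although the labels are noiseless. Dimension four is optimal, because gradient flow always converges when $d\le3$. For finite curves, the result extends to gradient descent and to Gaussian mixtures.

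## 1 Introduction

A single ReLU neuron trained on the labels of a target neuron is a basic test case for the theory of nonconvex training. Convergence is known for Gaussian data (Tian 2017) and, with suitable initialization, for well-spread data (Yehudai and Shamir 2020; Frei, Cao and Gu 2020).

Lee, Sim and Ye (2022a) asked about the shape of the trajectory: can it oscillate, spiral, or behave periodically? For spherically symmetric data and any depth, they showed that the angle is monotone, and they enclosed magnitude and angle between upper and lower bounds. They argued that depth makes the magnitude nearly monotone. They also conjectured that a large initial magnitude decreases and then increases, and they proposed weakening the assumption on the data.

Much less is known about the shape for general data. With one layer, the distance to the target cannot increase (see Vardi and Shamir 2021). Training can stall, and the angle has been seen numerically to move the wrong way for shifted Gaussians (Yehudai and Shamir 2020). Small datasets exhibit deactivation and reactivation of inputs (Vardi and Shamir 2021; Lee, Sim and Ye 2022b). Bounded trajectories of shallow ReLU networks converge when the density and the target are piecewise polynomial (Eberle et al. 2021). The classical nonconvergent gradient flows (Palis and de Melo 1982; Absil, Mahony and Andrews 2005) rely on a freely designed objective. Here the model and the labeling rule are fixed, and only the input distribution can be chosen.

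In this paper, we characterize the magnitude and angle curves that can occur. To our knowledge, even one nonconvergent gradient flow was not previously known for this model. Our contributions are as follows.

- For $d\ge4$ and every depth, a magnitude and angle curve can be traced by gradient flow if and only if one explicit function is nonincreasing along it (Theorem 3.2).
- For $d\le3$, gradient flow converges for every distribution and every depth (Theorem 3.4).
- Finite curves are also traced by gradient descent, on Gaussian mixtures (Theorem 4.1).
- We obtain perpetual oscillations, spirals, and a lower bound $\Omega(\sqrt n)$ on the worst-case path length for $n$ weighted inputs in $\mathbb R^4$ (Section 5).

## 2 Preliminaries

**Notation.** We write $\sigma(a)=\max\{a,0\}$ and use the Euclidean norm. The target weight is $w^*\in\mathbb R^d$, scaled so that $\|w^*\|=1$. For $w\neq0$, let $\theta$ be the angle between $w$ and $w^*$, and set $v=\|w\|$ and $\varphi=\pi-\theta$.

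**Data distribution.** The input $x$ has an arbitrary distribution with a finite second moment.

**Training detail.** We use the model of Lee, Sim and Ye (2022a). An $(m+1)$-layer single ReLU neuron, $m\ge0$, with positive scalar weights computes $f(x)=v_1\cdots v_m\,\sigma(w^\top x)$. The loss is
$$L=\tfrac12\,\mathbb E\big[(f(x)-\sigma(w^{*\top}x))^2\big].$$
Initialization is balanced: $v_1=\dots=v_m=\|w\|>0$. Gradient flow preserves balance (Du, Hu and Lee 2018), so $f(x)=\sigma(u^\top x)$ with $u:=\|w\|^m w$.

**Gradient method.** A gradient flow is a locally absolutely continuous curve that satisfies, for almost every $t$,
$$\dot w=-\|w\|^m\,\mathbb E[\rho(x)\,x],\qquad \rho(x):=\big(\sigma(u^\top x)-\sigma(w^{*\top}x)\big)\,\chi(t,x).\tag{1}$$
Here $\chi$ is measurable, takes values in $[0,1]$, and equals $\mathbb 1_{\{w^\top x>0\}}$ whenever $w^\top x\ne0$. This covers every convention for $\sigma'(0)$. Solutions exist by the standard theory of differential inclusions (Filippov 1988), and our results hold for all of them. We call $\rho(x)$ the *residual* of $x$, and we call $x$ *inactive* if $u^\top x<0$.

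**Tracing a curve.** Let $I=[0,\infty)$ or $I=[0,1]$. A *tolerance* is a positive continuous function $\varepsilon$ on $I$, which may tend to zero at infinity. A trajectory $c(t)$ *$\varepsilon$-traces* a curve $\gamma$ if
$$\|c(t(\tau))-\gamma(\tau)\|<\varepsilon(\tau)\qquad\text{for all }\tau\in I,$$
where $t(\cdot)$ is an increasing homeomorphism from $I$ onto $[0,\infty)$ in the first case and onto some $[0,T]$ in the second.

The curve is *traceable* if, for every tolerance, there are a distribution on the unit sphere and a nonempty open set of initial weights from which every gradient flow $\varepsilon$-traces it. The trajectory $c$ is either $(v,\varphi)$ or $w$, according to where $\gamma$ takes its values.

## 3 Dynamics of gradient flow

### 3.1 Warm up: a law for all distributions

Define
$$\Phi:=\frac{\|w\|^{m+2}}{m+2}-w^\top w^*=\frac{v^{m+2}}{m+2}+v\cos\varphi .$$
As a function of $w$, it is strictly convex and coercive, with gradient $u-w^*$.

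**Proposition 3.1.** *Along every gradient flow,*
$$\dot\Phi=-\|w\|^m\,\mathbb E\big[|\rho(x)|\,|x^\top(u-w^*)|\big]\le-\|w\|^m\,\mathbb E[\rho(x)^2].\tag{2}$$
*In particular, every gradient flow is bounded.*

*Proof.* Since $\sigma$ is nondecreasing and 1-Lipschitz, $\rho(x)$ lies between $0$ and $x^\top(u-w^*)$. Take the inner product of (1) with $u-w^*$. ∎

For $m=0$, this is the known monotonicity of $\|w-w^*\|$. For $m\ge1$, the function $\Phi$ is, up to a constant, a Bregman divergence of the kind that arises in the time-warped mirror descent of Azulay et al. (2021). Our contribution is the converse.

### 3.2 Multi-layer single ReLU neurons obey no other law

**Theorem 3.2 (Characterization of magnitude and angle dynamics).** *Let $d\ge4$ and $m\ge0$. Let $\gamma=(v,\varphi)$ be a continuous curve on $I$ with values in a compact subset of $(0,\infty)\times(0,\pi)$. Then $\gamma$ is traceable if and only if $\Phi$ is nonincreasing along it. The distribution can be chosen with countable support, and with finite support if $I=[0,1]$.*

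We derive this from a statement about the weight vector itself. Put $k=d-2$ and fix $0<\delta\le1$. Choose orthonormal coordinates $w=(q,s,z)\in\mathbb R^k\times\mathbb R\times\mathbb R$ in which
$$w^*=(p^*,\delta,0),\qquad p^*_1=0 .$$
Define the *page*
$$\mathcal P:=\{w:\ \|w\|^m s=\delta,\ z=0,\ q_1>0\}.$$

**Theorem 3.3.** *Let $d\ge4$ and $m\ge0$. Every continuous curve in a compact subset of $\mathcal P$ along which $\Phi$ is nonincreasing is traceable, with supports as in Theorem 3.2.*

*Proof of Theorem 3.2.* Necessity follows from Proposition 3.1 by letting the tolerance tend to zero.

For sufficiency, take $p^*=\sqrt{1-\delta^2}\,e_2$ and lift $(v,\varphi)$ by
$$s=\delta v^{-m},\qquad q_2=-\frac{v\cos\varphi+\delta s}{\sqrt{1-\delta^2}},\qquad q_1=\sqrt{v^2-q_2^2-s^2},$$
with all other coordinates zero. As $\delta\to0$, the last radicand tends uniformly to $v^2\sin^2\varphi$, which is bounded away from zero. So for small $\delta$ the lift lies in a compact subset of $\mathcal P$, and its magnitude and angle are exactly $(v,\varphi)$. Magnitude and angle are Lipschitz near that compact set, so Theorem 3.3 gives the claim. ∎

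Theorem 3.3 is proved in Appendix A, and we outline the construction here. One heavy input, the *anchor*, keeps $\|w\|^ms$ near $\delta$. Rotations of the $(q_1,z)$-plane fix the target and the anchor, and they turn $\mathcal P$ like a page of a book. We cut the curve into short moves and give each move its own nearby page and its own block of $d$ inputs:

- A *latch*, with a tiny positive label, holds the weight on the page.
- $d-2$ *pushers*, with label zero, slide the weight along the page to its destination.
- A *trigger*, with label zero, becomes active on arrival and overpowers the latch.

The weight then drops to the next page, and the whole block stays inactive forever. A finished move therefore places no restriction on later ones. Each move also sends a fixed ball of starting points into an arbitrarily small ball, so errors do not accumulate.

The idea of travelling along a sphere by many nearly tangent steps, with little loss of radius, also underlies divergent products of projections (Kopecká and Müller 2014, building on work of Paszkiewicz). There the order of the steps is prescribed. Here a single fixed loss must produce it.

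### 3.3 Dimension four is necessary

**Theorem 3.4.** *If $d\le3$, then every gradient flow converges, for every distribution and every $m\ge0$.*

The limit need not be $w^*$. The proof is in Appendix B. Since Theorem 3.2 produces nonconvergent flows (Corollary 5.1), its condition $d\ge4$ cannot be weakened.

## 4 Generalization to gradient descent

Finite curves require neither atoms in the distribution nor continuous time.

**Theorem 4.1.** *Let $d\ge4$, $m\ge0$ and $0<\varepsilon<1$. Let $\gamma:[0,1]\to(0,\infty)\times(0,\pi)$ be continuous, with $\Phi$ nonincreasing along it. There exist*

- *a finite mixture of Gaussians with identity covariance, in which $\mathcal N(0,I_d)$ has weight $1-\varepsilon$,*
- *a ball of initial weights, and*
- *a number $\eta_0>0$,*

*such that, from balanced initialization in this ball, the magnitude and angle of gradient flow $\varepsilon$-trace $\gamma$. The same holds for linearly interpolated gradient descent on $(w,v_1,\dots,v_m)$ with any learning rate $\eta<\eta_0$.*

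The proof is in Appendix C. The rare components of the mixture lie far from the origin. Thus a smooth positive density, Gaussian tails, and closeness to $\mathcal N(0,I_d)$ in total variation, even taken together, exclude no finite curve that Proposition 3.1 allows.

## 5 Examples

**Corollary 5.1 (Perpetual oscillation).** *Let $d=4$, $m\ge0$ and $0<a<1$. Each of the following occurs for some distribution on the unit sphere and an open set of initializations, whose norms can be taken arbitrarily large:*

1. *$\liminf\varphi(t)=a$ and $\limsup\varphi(t)=\pi-a$;*
2. *$\liminf v(t)=a$ and $\limsup v(t)=1$.*

*Proof.* For each $\varphi$, the equation $\Phi=1$ has exactly one positive root $v$, and this root is continuous in $\varphi$. For the first claim, move back and forth on this level curve over $\varphi\in[a,\pi-a]$. For the second, use the level curve $\Phi=0$, which is $\cos\varphi=-v^{m+1}/(m+2)$, over $v\in[a,1]$.

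Either curve can be preceded by a segment of constant angle on which $v$ decreases from an arbitrarily large value. The function $\Phi$ decreases on that segment. Apply Theorem 3.2 with $\varepsilon(\tau)\to0$. ∎

The amplitudes do not depend on the depth. So for general data, depth does not make the magnitude nearly monotone, and the number of phases can be infinite.

**Corollary 5.2 (Spiral).** *For $d=5$ and every $m\ge0$, gradient flow can wind forever toward a circle while its magnitude and angle converge.*

*Proof.* Take $\delta=1$, so that $p^*=0$. Let $w(\tau)$ be the curve with $u(\tau)=(1,\cos\tau,\sin\tau,1,0)$. It runs around a circle in $\mathcal P$ on which $v$, $\varphi$ and $\Phi$ are constant. Apply Theorem 3.3 with $\varepsilon(\tau)\to0$. ∎

**Proposition 5.3 (Path length).** *Let $m=0$, $d=4$ and $N\ge16$. There is a distribution on at most $4N+1$ unit vectors for which every gradient flow from some nonempty open subset of $\{\|w-w^*\|<2\}$ has length at least $\sqrt N/6$.*

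The proof is in Appendix C. For convex losses, in contrast, the length is at most the initial distance to a minimizer times a constant that depends only on $d$ (Manselli and Pucci 1991; Gupta, Balakrishnan and Ramdas 2021).

## 6 Conclusion

From dimension four on, the monotonicity of $\Phi$ is the only distribution-free law for the magnitude and angle of a single ReLU neuron, at every depth. Oscillation, spirals and asymptotically periodic paths all occur. Any stronger description of the shape, such as that of Lee, Sim and Ye, must come from assumptions on the data.

**Limitation and future work.** Our distributions weight their inputs very unevenly, and we do not estimate the training time or the size of the open set of initializations. Extensions of the symmetric theory under quantitative assumptions on the data therefore remain possible. For gradient descent we treat only finite curves. We also leave open which finite curves occur when $d\le3$, and whether the order $\sqrt N$ in Proposition 5.3 is optimal.

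## Appendix A. Proof of Theorem 3.3

### A.1 Coordinates

Write $u=(u_q,u_s,u_z)$. For $p\in\mathbb R^k$, the weight with $u=(p,\delta,0)$ is
$$W(p):=(\|p\|^2+\delta^2)^{-m/(2m+2)}\,(p,\delta,0).$$
Thus $\mathcal P=W(\{p_1>0\})$ and $W(p^*)=w^*$.

The map from $p$ to the $q$-part of $W(p)$ is radial and unbounded. Its Jacobian is a positive multiple of the positive definite matrix
$$I_k-\frac m{m+1}\,\frac{pp^\top}{\|p\|^2+\delta^2},$$
so it is a diffeomorphism of $\mathbb R^k$. Let $A(p)$ be the inverse of this Jacobian.

For any $w=(q,s,z)$, let $p$ be the preimage of $q$ under this diffeomorphism, and let $\beta:=u_s/\delta$. Then $\dot p=A(p)\dot q$. Since $\partial u_s/\partial s\ge\|w\|^m$, the triple $(p,\beta,z)$ is a smooth coordinate system on $\{s>0\}$. The point $W(p)$ has coordinates $(p,1,0)$.

Let $\Psi:=\Phi\circ W$. Since $\nabla\Phi(W(p))=(p-p^*,0,0)$,
$$\nabla\Psi(p)=A(p)^{-1}(p-p^*).\tag{3}$$

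### A.2 Moves

Given affine functions $f_1,\dots,f_k,g$ on $\mathbb R^k$, consider the locally Lipschitz equation
$$\dot p=-A(p)\Big(\sum_{i=1}^k\sigma(f_i(p))\nabla f_i+\sigma(g(p))\nabla g\Big).\tag{4}$$

For $P\ne Q$, let $D$ be the closed ball with center $Q$ and radius $2\|P-Q\|$. We call $(P,Q)$ a *move* if some closed ball $B$ around $P$, the *entry ball*, has the following property. For every $r>0$ there are $f_1,\dots,f_k,g$, all nonpositive at $p^*$, such that each solution of (4) starting in $B$ has a time $T>0$ for which:

- $g<0$ on $[0,T)$, while $g=0$ and $\dot g>0$ at $T$;
- $p(t)\in\operatorname{int}D$ on $[0,T]$, and $\|p(T)-Q\|<r$.

It matters that $B$ does not depend on $r$.

**Lemma A.1.** *Let $\omega_0$ be a unit vector with $\nabla\Psi(Q_0)^\top\omega_0>0$ that is not parallel to $Q_0-p^*$. There is $c>0$ such that $(P,Q)$ is a move whenever $P\neq Q$ are within $c$ of $Q_0$ and $(P-Q)/\|P-Q\|$ is within $c$ of $\omega_0$.*

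*If $m=0$, it suffices that $(P-Q)^\top(Q-p^*)>0$ and that these two vectors are not parallel.*

*Proof.* By (3), the vectors $A(Q_0)^{-1/2}(Q_0-p^*)$ and $A(Q_0)^{-1/2}\omega_0$ have positive inner product. The open positive orthant contains pairs of vectors at every acute angle. Hence there is an orthonormal basis $o_1,\dots,o_k$ in which both vectors have positive coordinates.

Put $\xi_i=A(Q)^{-1/2}o_i$. By linear independence, choose $\nu$ with $\nu^\top\omega_0>0$ and $\nu^\top(p^*-Q_0)>0$. By continuity there are $c_0,\kappa>0$ such that
$$\xi_i^\top(Q-p^*),\qquad \xi_i^\top\omega,\qquad \nu^\top\omega,\qquad \nu^\top(p^*-Q)$$
are all at least $\kappa$ whenever $\|Q-Q_0\|\le c_0$ and $\|\omega-\omega_0\|\le c_0$.

Write $y=p-Q$, and set $f_i=\xi_i^\top y$ and $g=\lambda-\nu^\top y$ with $0<\lambda<\kappa$. These functions are negative at $p^*$. Where all $f_i\ge0$ and $g\le0$, equation (4) reads
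$$\dot y=-A(Q+y)A(Q)^{-1}y=-y+O(\|y\|^2),\tag{5}$$
uniformly in $Q$.

For small $y(0)$, the solution of (5) satisfies $\|y(t)\|\le e^{-t/2}\|y(0)\|$. Its direction $y/\|y\|$ has speed $O(\|y\|)$, so it changes by $O(\|y(0)\|)$ in total. Take $c$ small, and then take $B$ small. Every solution of (5) from $B$ then stays in $\operatorname{int}D$, tends to $Q$, and keeps its direction within $c_0$ of $\omega_0$. Along it,
$$f_i>0,\qquad \nu^\top y\ge\kappa\|y\|,\qquad \dot g\ge\kappa\|y\|-O(\|y\|^2)>0.$$

Neither $c$ nor $B$ depends on $\lambda$. Given $r$, choose $\lambda<\min\{\kappa,\kappa r,\min_B\nu^\top y\}$. The solutions of (4) and (5) agree until $g$ reaches zero, and at that time $\|y\|\le\lambda/\kappa<r$.

If $m=0$, then (5) is exactly $\dot y=-y$. Take $Q_0=Q$ and $\omega_0=(P-Q)/\|P-Q\|$. No smallness of $P-Q$ is needed. ∎

**Lemma A.2.** *Let $\gamma:I\to\mathbb R^k\setminus\{p^*\}$ be continuous with $\Psi\circ\gamma$ nonincreasing, and let $\varepsilon$ be a tolerance. There are a locally finite partition $0=\tau_0<\tau_1<\cdots$ of $I$ and points $Q_n$ such that each $(Q_{n-1},Q_n)$ is a move whose ball $D_n$ lies within $\varepsilon(\tau)$ of $\gamma(\tau)$ for all $\tau\in[\tau_{n-1},\tau_n]$.*

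*Proof.* By (3), $\Psi$ has positive derivative along rays from $p^*$, and it tends to infinity along them. So $\Psi$ and $\Theta:=(p-p^*)/\|p-p^*\|$ give a diffeomorphism from $\mathbb R^k\setminus\{p^*\}$ onto $(\Psi(p^*),\infty)\times S^{k-1}$.

Sample $\gamma$ on a fine, locally finite partition. Add a small, positive, strictly decreasing sequence to the sampled values of $\Psi$. Perturb the sampled values of $\Theta$ so that consecutive ones differ, which is possible because $k\ge2$. Interpolate linearly in $\Psi$ and along short geodesics in $\Theta$. This yields a piecewise smooth curve $\tilde\gamma$ within $\varepsilon/2$ of $\gamma$, with $\Psi'<0$ and $\Theta'\ne0$ on each closed piece.

Lemma A.1 applies at every point of each piece, with $\omega_0=-\tilde\gamma'/\|\tilde\gamma'\|$. By compactness, consecutive points of any sufficiently fine subdivision of a piece form moves. A fine enough subdivision also gives the condition on $D_n$. ∎

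### A.3 One block

Fix a move $(P,Q)$, a number $r>0$, and the corresponding functions $f_i,g$. Let $\mathcal S$ be a compact neighborhood of $W(D)$, and $\Lambda\ge1$ a constant, such that on $\mathcal S$
$$|\beta-1|\le\tfrac12,\qquad \Lambda^{-1}\le\|w\|^m\le\Lambda.\tag{6}$$

For an affine function $f(p)=\xi^\top p+c$ and a number $N$, define the input $x[f,N]:=(\xi,c/\delta,N)$. Then
$$u^\top x[f,N]=\xi^\top u_q+c\beta+Nu_z,\qquad w^{*\top}x[f,N]=f(p^*).\tag{7}$$

For a large parameter $K$, the *block* consists of the following inputs.

| Role | Input | Label | Residual |
|---|---|---|---|
| pushers | $x[f_i,K]$, $1\le i\le k$ | $0$ | $\rho_i$ |
| trigger | $x[g,K^3]$ | $0$ | $\rho_g$ |
| latch | $x[1/K,K^3]$ | $1/K$ | $\rho_\ell$ |

We always have $\rho_i,\rho_g\ge0$ and $\rho_\ell\ge-1/K$. The latch has preactivation $K^3u_z+\beta/K$. When this is positive, $\rho_\ell=K^3u_z+(\beta-1)/K$. Put $h:=4\Lambda K^{-4}$.

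**Lemma A.3.** *The following hold for all sufficiently large $K$.*

*(a) If (6) holds and $|z|\ge h/2$, all residuals of the block are nonnegative. If moreover $z\ge h/2$, then $\rho_\ell\ge1/K$.*

*(b) Let $w(t)$, $t\ge0$, be locally absolutely continuous with $p(0)\in B$ and $z(0)=h$. Let $T_K\le\infty$ be the first time at which $z=-h$, $z=2h$, or $p\in\partial D$. Suppose that before $T_K$ we have $|\beta-1|\le1/K$ and*
$$\dot q=-\sum_i\rho_i\nabla f_i-\rho_g\nabla g+E_q,\qquad \dot z=-K\sum_i\rho_i-K^3(\rho_g+\rho_\ell)+E_z,\tag{8}$$
*where $\|E_q\|,|E_z|\le1/K$. Then $T_K<\infty$, $z(T_K)=-h$, and $\|p(T_K)-Q\|<r$.*

*Proof.* (a) Here $|K^3u_z|\ge2/K$. For $z<0$ the latch is inactive, and for $z>0$ its residual is at least $1/K$.

(b) Suppose the claim fails for a sequence of curves with $K\to\infty$. Pass to a subsequence along which $p(0)$ converges in $B$. Let $\bar p$ solve (4) from the limit point, and let $T$ be its time from the definition of a move. Choose $0<\Delta<T$ so that:

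- $\bar p\in\operatorname{int}D$ on $[0,T+\Delta]$;
- $\|\bar p-Q\|<r$ on $[T-\Delta,T+\Delta]$;
- $g(\bar p)>0$ on $(T,T+\Delta]$.

Before $T_K$ we have $w=W(p)+O(1/K)$, so $w\in\mathcal S$ for large $K$, and $u_z=O(K^{-4})$. By (7), the preactivations of the pushers and the trigger are $f_i(p)+O(1/K)$ and $g(p)+O(1/K)$. Thus $p$ satisfies (4) up to an error $O(1/K)$. By Gronwall's inequality, $p-\bar p\to0$ uniformly on $[0,\min\{T_K,T+\Delta\}]$. For large $K$, there is therefore no exit through $\partial D$ on this interval.

There is no exit through $z=2h$, because (a) gives $\dot z\le-K^2+1/K<0$ whenever $z\ge h/2$.

Up to time $T-\Delta$, the trigger is inactive for large $K$. Consider the band
$$-\frac1{2\Lambda K^4}\le z\le-\frac1{4\Lambda K^4},$$
which lies inside $(-h,0)$. In it, $-1/(2K)\le K^3u_z\le-1/(4\Lambda^2K)$. Hence the latch has positive preactivation, and $\rho_\ell\le-1/(4\Lambda^2K)+K^{-2}$. The $\rho_i$ are bounded, so
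$$\dot z\ge\frac{K^2}{4\Lambda^2}-O(K)>0 .$$
The band cannot be crossed downward, and so $T_K>T-\Delta$.

If $T_K>T+\Delta$, then $\rho_g\ge c>0$ on $[T+\Delta/2,T+\Delta]$, with $c$ independent of $K$. On that interval $\dot z\le-cK^3+K^2+1$. For large $K$, this contradicts $-h<z<2h$.

So $T_K\in(T-\Delta,T+\Delta]$, the exit is through $z=-h$, and $\|p(T_K)-Q\|<r$ for large $K$. This contradicts the choice of the sequence. ∎

### A.4 Joining the blocks

**Proposition A.4.** *Let $(Q_{n-1},Q_n)$, $n\ge1$, be a finite or infinite sequence of moves whose balls $D_n$ lie in one compact subset of $\{p_1>0\}$. Let $\varepsilon_n>0$ for $n\ge0$. There are a distribution on the unit sphere, with one anchor and $d$ inputs per move, and a nonempty open set of initial weights with the following property. Every gradient flow from this set has times $0=t_0<t_1<\cdots$ such that*
$$\|w(t_n)-W(Q_n)\|<\varepsilon_n,\qquad \operatorname{dist}(w(t),W(D_n))<\varepsilon_n\quad\text{for }t\in[t_{n-1},t_n].$$
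*If the sequence is infinite, then $t_n\to\infty$.*

*Proof.* Let $\mathcal S$ be the closed $r_*$-neighborhood of $\bigcup_nW(D_n)$. Take $r_*$ so small that $q_1>0$ and (6) hold on $\mathcal S$ for some $\Lambda$. The coordinates $(p,\beta,z)$ are bi-Lipschitz on this compact set. Below, $C,C_1,C_2$ depend only on $\mathcal S,m,\delta$, and $C$ may change from line to line.

We construct inputs $x$ with weights $\mu_x$ such that $\sum\mu_x\|x\|^2<\infty$. The distribution puts mass proportional to $\mu_x\|x\|^2$ at $x/\|x\|$. By homogeneity, (1) becomes
$$\dot w=-\sum_x\mu_x\,\rho(x)\,x$$
after a time change whose rate is bounded above and below on $\mathcal S$. We work in this time.

**The pages.** Let $\alpha\in(-\pi/2,\pi/2)$ be the polar angle of $(q_1,z)$ on $\mathcal S$. Choose positive angles with $\alpha_0\le1/4$ and $\alpha_{n+1}\le\alpha_n/8$. Require also that $C_2\alpha_n$ be smaller than $r_*$, $\varepsilon_n$, $\varepsilon_{n+1}$, and the radius of the entry ball $B_n$ of $(Q_n,Q_{n+1})$. Here $C_2$ exceeds $C_1$ and the finitely many constants $C$ that appear below.

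Let $R_n$ rotate the $(q_1,z)$-plane by $\alpha_n$. It preserves $w^*$, $\|w\|$ and $\beta$. Put $b_n=R_n(0,0,1)$ and
$$z_n:=b_n^\top w=\sqrt{q_1^2+z^2}\,\sin(\alpha-\alpha_n).$$

**The inputs.** The anchor is $(0,1,0)$, with weight $1$. For $n\ge1$, block $n$ is the image under $R_n$ of the block for $(Q_{n-1},Q_n)$ with $r=\alpha_n$. Write $K_n,h_n$ for its parameters. Take $K_n$ so large that Lemma A.3 applies, that $\max\{1/K_n,2h_n\}\le\alpha_n$, that $\mathcal S$ contains the set $\{p\in D_n,\ |\beta-1|\le1/K_n,\ |z|\le2h_n\}$, and that:

- **(i)** Every input of block $n$ makes an angle at most $1/4$ with $b_n$. It then makes an angle at most $1/2$ with every $b_j$.
- **(ii)** At points of $\mathcal S$ with $\alpha\le\alpha_n/2$, we have $z_n<-2h_n$ and all of block $n$ is inactive. At points of $\mathcal S$ with $\alpha\ge2\alpha_n$, we have $z_n>2h_n$.

Condition (ii) can be met because $|z_n|$ is bounded below on both sets. By (7), each preactivation is $N\|w\|^mz_n$ with $N\ge K_n$, plus a term bounded independently of $K_n$.

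**The weights.** Let $M_n\ge1$ bound the sum of $|\rho(x)|\,\|x\|$ over block $n$ on $\mathcal S$. All inputs of block $n$ get the same weight $\mu_n>0$. Choose these weights successively so that
$$\mu_n\sum_{x\in\text{block }n}\|x\|^2\le2^{-n},\qquad \mu_nM_n\le2^{-n}\mu_j/K_j\quad(1\le j<n).\tag{9}$$
Step 2 imposes one more upper bound on $\mu_n$, which involves only $\alpha_{n-1}$, $K_n$ and $M_n$.

Let $F$ be the velocity contributed by all blocks together. On $\mathcal S$,
$$\dot w=F-\delta(\beta-1)(0,1,0).$$
The anchor affects none of $q,z,z_n,\alpha$. Since $\partial u_s/\partial s\ge1/\Lambda$,
$$\frac d{dt}|\beta-1|\le-\frac{|\beta-1|}\Lambda+C\|F\|.\tag{10}$$

**The induction.** We find times $t_n$ at which
$$\|w-W(Q_n)\|<C_1\alpha_n,\qquad \alpha>\alpha_n/2,\qquad\text{and, if }n\ge1,\quad z_n=-h_n.\tag{11}$$
For $n=0$, these conditions define the open set of initial weights. It contains $R_0W(Q_0)$ if $C_1>\max_{\mathcal S}\|w\|$. Now assume (11) at $t_n$.

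*Step 1: the drop to the next page.* By (ii), $z_{n+1}(t_n)>2h_{n+1}$. Follow the flow as long as $w\in\mathcal S$, $z_{n+1}\ge h_{n+1}$ and, if $n\ge1$, $z_n\le-h_n/2$.

During this time, blocks $j<n$ are inactive by (ii). Blocks $j\ge n$ have nonnegative residuals by (ii) and Lemma A.3(a). Hence (i) gives, for every $j$,
$$\dot z_j\le-\frac12\sum_{x\text{ in blocks}}\mu_x\rho(x)\|x\|\le-\frac12\|F\|.$$
So the condition on $z_n$ persists, and
$$\int\|F\|\,dt\le2z_{n+1}(t_n)\le C\alpha_n .$$

Thus $q$ and $z$ change by at most $C\alpha_n$, and (10) gives $|\beta-1|\le C\alpha_n$. The flow stays within $C\alpha_n$ of $W(Q_n)$, so it cannot leave $\mathcal S$.

The latch of block $n+1$ has residual at least $1/K_{n+1}$, which keeps $\dot z_{n+1}$ below a negative constant. Hence $z_{n+1}$ reaches $h_{n+1}$ at a finite time $t'$. At that time $R_{n+1}^{-1}w$ is within $C\alpha_n$ of $W(Q_n)$, so its $p$-coordinate lies in $B_n$.

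*Step 2: the anchor settles.* Let $t_{n+1}\le\infty$ be the exit time of Lemma A.3(b) for the curve $R_{n+1}^{-1}w$ started at $t'$. At $t'$ we have $\alpha<2\alpha_{n+1}\le\alpha_n/4$. Let $t''\in(t_n,t')$ be the last time before $t'$ at which $\alpha=\alpha_n/2$.

From $t''$ until $t_{n+1}$, as long as $w\in\mathcal S$, we have $\alpha\le\alpha_n/2$. Before $t'$ this holds by the choice of $t''$, and afterwards by $z_{n+1}\le2h_{n+1}$ and (ii). So blocks $j\le n$ are inactive, and (9) gives $\|F\|\le2\zeta$, where $\zeta:=\mu_{n+1}M_{n+1}$.

Since $|\dot\alpha|\le C\|F\|$, we get $t'-t''\ge\alpha_n/(C\zeta)$. From $t'$ on, (10) then yields
$$|\beta-1|\le e^{-\alpha_n/(C\zeta)}+C\zeta .$$
We take $\mu_{n+1}$ so small that the right side is at most $1/K_{n+1}$ and the lower bound on $t'-t''$ is at least $1$.

Between $t'$ and $t_{n+1}$, both $R_{n+1}^{-1}w$ and $w$ then stay within $C\alpha_{n+1}$ of $W(D_{n+1})$. In particular, the flow cannot leave $\mathcal S$.

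*Step 3: the slide along the page.* In the time variable $\mu_{n+1}(t-t')$, the curve $R_{n+1}^{-1}w$ satisfies (8). The errors come from blocks $j>n+1$, and they are at most $1/K_{n+1}$ by (9). By Lemma A.3(b), $t_{n+1}$ is finite, and at that time $R_{n+1}^{-1}w$ has coordinates satisfying
$$\|p-Q_{n+1}\|<\alpha_{n+1},\qquad|\beta-1|\le\alpha_{n+1},\qquad z=-h_{n+1}.$$

The rotation moves this point by at most $\alpha_{n+1}\|w\|$. Hence $\|w-W(Q_{n+1})\|<C_1\alpha_{n+1}$, where $C_1$ is determined by $\max_{\mathcal S}\|w\|$ and the Lipschitz constant of the coordinates alone. By (ii), $\alpha>\alpha_{n+1}/2$. This is (11) for $n+1$.

The distance bounds in Steps 1 and 2, together with $Q_n\in D_{n+1}$, give the stated estimates. Finally, $t_{n+1}-t_n\ge1$, so $t_n\to\infty$ in the infinite case. ∎

*Proof of Theorem 3.3.* Write the curve as $W\circ\gamma$, where $\gamma$ lies in a compact subset of $\{p_1>0\}$. It avoids $p^*$ because $p_1^*=0$. Apply Lemma A.2 with a tolerance so small that the balls $D_n$ lie in a compact subset of $\{p_1>0\}$, and that $W(D_n)$ lies within $\varepsilon(\tau)/2$ of $W(\gamma(\tau))$ for $\tau\in[\tau_{n-1},\tau_n]$.

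Apply Proposition A.4 with $\varepsilon_0=1$ and $\varepsilon_n=\frac12\min_{[\tau_{n-1},\tau_n]}\varepsilon$. The piecewise linear map with $t(\tau_n)=t_n$ is the required homeomorphism. If $I=[0,1]$, there are finitely many moves and hence finitely many inputs. ∎

## Appendix B. Proof of Theorem 3.4

By embedding, we may assume $d=3$. The map $w\mapsto u$ is a homeomorphism. Let $\Omega$ be the set of limit points of $u(t)$. It is compact and connected, and $\Phi$ is constant on it. Suppose that $\Omega$ has more than one point.

**Step 1: two kinds of inputs.** The function
$$H(u)=\mathbb E\big[\mathbb 1_{\{u^\top x>0\}}(u^\top x-\sigma(w^{*\top}x))^2\big]$$
is lower semicontinuous by Fatou's lemma. If $H(\bar u)>0$ for some $\bar u\in\Omega$, then $\bar u\neq0$, and (2) gives $\dot\Phi\le-c<0$ near $\bar u$. The flow has bounded speed, so it spends infinite time there, which is impossible. Hence $H=0$ on $\Omega$.

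For almost every $x$, it follows that $\sigma(u^\top x)\in\{0,\sigma(w^{*\top}x)\}$ on a countable dense subset of $\Omega$, and therefore on all of $\Omega$. By connectedness, almost every $x$ is of one of two kinds:

- *fitted*: $u^\top x=w^{*\top}x>0$ for all $u\in\Omega$;
- *silent*: $u^\top x\le0$ for all $u\in\Omega$.

Let $V$ be the smallest subspace that contains almost all fitted inputs. Then $\Omega\subset w^*+V^\perp$.

**Step 2: an arc in $\Omega$.** We claim that $\Omega$ contains a smooth arc, with an interior point $\bar u$ and a tangent $y$ there, such that $\bar u,w^*,y$ form a basis of $\mathbb R^3$.

As a function of $u\ne0$, $\Phi$ has gradient $(\nabla^2\Phi(w))^{-1}(u-w^*)$. Its derivative along rays from $w^*$ is therefore positive away from $w^*$ and the origin. A line through $w^*$ meets a level set in at most two points, so $\dim V\le1$.

If $\dim V=1$, the plane $w^*+V^\perp$ misses the origin, because fitted inputs have positive labels. The level set in this plane is a smooth closed curve transverse to the rays from $w^*$. The set $\Omega$ contains an arc of it, and the claim follows.

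Now let $V=\{0\}$, and put $G=\mathbb E[\rho(x)x]$. For almost every $(t,x)$, the equality $u^\top x=0$ forces $\dot u^\top x=0$. Hence
$$\dot L=G^\top\dot u=-\|w\|^mG^\top\nabla^2\Phi(w)\,G\le0 .$$
Almost all inputs are silent, so $L$ equals $L(0)$ on $\Omega$. Thus $L\ge L(0)$ along the whole flow, and
$$u^\top G=L-L(0)+\tfrac12\mathbb E[\sigma(u^\top x)^2]\ge0 .$$
So $\|w\|$ is nonincreasing. Since $\Phi$ also converges, both $\|u\|$ and $u^\top w^*$ are constant on $\Omega$. Therefore $\Omega$ contains an arc of a circle around the axis $\mathbb Rw^*$, and the claim follows again.

**Step 3: the flow cannot travel along the arc.** There are a closed ball $U$ around $\bar u$ and a constant $c>0$ such that
$$|x^\top(u-w^*)|\ge c\|x\|\qquad\text{whenever $x$ is silent, $u\in U$ and $u^\top x\ge0$.}$$
Otherwise a limit of counterexamples would be a silent unit vector $x$ with $x^\top\bar u=x^\top w^*=0$. The function $x^\top u$ would attain its maximum over the arc at $\bar u$, so $x^\top y=0$ as well. This contradicts Step 2.

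Let $\Pi$ be the orthogonal projection onto $V^\perp$. It annihilates almost all fitted inputs. By (1) and (2),
$$\|\Pi\dot w\|\le-\dot\Phi/c\qquad\text{while }u\in U.$$

Shrink $U$ so that it does not contain all of $\Omega$. Choose $t_j\to\infty$ with $u(t_j)\to\bar u$, and let $t_j'$ be the first later time at which $u\in\partial U$. Since $\Phi$ converges, $\Pi(w(t_j')-w(t_j))\to0$. Along a subsequence, $u(t_j')\to u'\in\Omega\cap\partial U$.

The corresponding weights satisfy $w'-\bar w\in V$, while $u'-\bar u\in V^\perp$. Hence
$$(w'-\bar w)^\top\big(\nabla\Phi(w')-\nabla\Phi(\bar w)\big)=0\qquad\text{with }w'\ne\bar w .$$
This contradicts the strict convexity of $\Phi$. ∎

**Remark.** Step 1 and the monotonicity of $\|w\|$ when $V=\{0\}$ hold in every dimension. If the distribution has a density, then $V$ is $\{0\}$ or $\mathbb R^d$, and the magnitude converges in both cases. So Theorem 4.1 cannot be extended to $I=[0,\infty)$.

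## Appendix C. Proofs for Sections 4 and 5

*Proof of Theorem 4.1.* Take the finitely supported distribution given by Theorem 3.2 for a constant tolerance below both $\varepsilon$ and $\min v$. Let $U$ be a closed ball in its open set of initial weights. Let $X$ follow this distribution with probability $\varepsilon$, and let $X=0$ otherwise. This only rescales time. Let $Z\sim\mathcal N(0,I_d)$ be independent of $X$.

We claim that for small $\lambda>0$, every flow from $U$ with input $X+\lambda Z$ traces $\gamma$ within that tolerance. Otherwise there are flows $w_j$ that fail, with $\lambda_j\to0$. By Proposition 3.1 they are uniformly bounded, and hence uniformly Lipschitz. A subsequence converges locally uniformly to a curve $w$. Moreover,
$$\dot w_j=-\|w_j\|^m\,\mathbb E\big[(\sigma(u_j^\top X)-\sigma(w^{*\top}X))\,\bar\chi_j(t,X)\,X\big]+O(\lambda_j),$$
where $\bar\chi_j(t,x)=\mathbb E[\chi_j(t,x+\lambda_jZ)]\in[0,1]$.

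For each of the finitely many values $x$, pass to a weak-$*$ limit of $\bar\chi_j(\cdot,x)$. This limit equals $\mathbb 1_{\{w^\top x>0\}}$ wherever $w^\top x\ne0$. So $w$ is a gradient flow for $X$, and it traces $\gamma$. Tracing is a strict inequality on a compact interval, so $w_j$ also traces $\gamma$ for large $j$. This contradiction proves the claim.

Fix such a $\lambda$. Dividing the inputs by $\lambda$ rescales time again and gives the required mixture $Z+X/\lambda$. Its density is dominated by a multiple of a centered isotropic Gaussian density. Therefore
$$\mathbb E\big[\|x\|^2\,|\mathbb 1_{\{w^\top x>0\}}-\mathbb 1_{\{w'^\top x>0\}}|\big]\le C\,\angle(w,w').$$
It follows that the gradient in $(w,v_1,\dots,v_m)$ is locally Lipschitz where $w\ne0$ and all $v_i>0$.

Each flow from $U$ stays in that region while it traces $\gamma$. Gradient descent is Euler's method for this flow. It therefore also traces $\gamma$ when the learning rate is small and the initial weight is close to that of the flow. Compactness of $U$ gives a common $\eta_0$. ∎

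*Proof of Proposition 5.3.* Take $\delta=1$, so that $p^*=0$ and $W(p)=(p,1,0)$. For $0\le n\le N$, let
$$Q_n=(1-1/N)^n(\cos a_n,\sin a_n),$$
where $a_n$ alternates between $0$ and $N^{-1/2}$.

Since $\cos N^{-1/2}>1-1/N$, we have $(Q_{n-1}-Q_n)^\top Q_n>0$, and these two vectors are not parallel. By Lemma A.1, each consecutive pair is a move.

For $N\ge16$, the ball $D_n$ has radius at most $\frac58\|Q_{n-1}\|$, while the first coordinate of $Q_n$ exceeds $\frac9{10}\|Q_{n-1}\|$. So $D_n\subset\{p_1>0\}$. Finally, $\|Q_n\|\ge1/4$ gives
$$\|Q_n-Q_{n-1}\|\ge\tfrac14\sin N^{-1/2}\ge\frac1{5\sqrt N}.$$
Apply Proposition A.4 with sufficiently small $\varepsilon_n$, and sum over the $N$ moves. ∎
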